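\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf\textit{(#1).}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Wc}{\mathcal W}
\newcommand{\ones}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\Large\bf The Benefit of Time-Varying Control Scheduling in Undirected Networks Is at Most Logarithmic and Can Be Estimated from Logarithmically Many Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

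\begin{document}
\maketitle

\noindent\textbf{A time-varying control schedule (TVCS) moves the input of a network from node to node, while a time-invariant one (TICS) keeps it in place. Nozari, Pasqualetti, and Cort\'es proved, under spectral assumptions, that TVCS is strictly better over long horizons if the most central nodes at the smallest and largest scales differ. This test has no converse and does not measure the relative advantage $\chi$ of TVCS. We address both limitations for single-input linear networks with $n$ nodes, nonnegative weights, and horizon $K$, with the trace of the controllability Gramian as the objective. First, we show that the original test needs only strong connectivity. For undirected networks, we then give a two-sided test: $O(\eps^{-1/2}\log\min\{K,2n/\eps\})$ prescribed scales determine $1+\chi$ within a factor $1+\eps$. If the most central nodes at these scales have no common member then $\chi>0$, and otherwise $\chi\le\eps$. For small $\eps$ and $\min\{n,K\}\ge\eps^{-2}$, this number of scales has optimal order. We also find the largest $\chi$ among undirected networks up to an additive constant, for every $n$ and $K$. Its supremum over horizons is $e^{-1}\ln n+O(1)$, and this is reached by networks that the original test misses. For directed networks with bounded transient gain, and for transmission networks, we find the largest $1+\chi$ up to a constant factor.}

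\section{Introduction}

Moving an actuator, or installing several and switching among them, is expensive. A designer therefore needs to know whether a time-varying control schedule improves on the best fixed control node of a given network, and by how much.

Much of the work on scheduling concerns the construction of good schedules. It includes node scheduling algorithms~\cite{ZPC}, sparse schedules that approximate the fully actuated Gramian~\cite{SOJ}, and schedules that guarantee controllability under a pointwise sparsity constraint~\cite{BJT}. For the trace of the Gramian in continuous time, optimal schedules under a budget on activation time are described in~\cite{IK,AO}. A recent account of the area is given in~\cite{survey}.

The closest work to ours is that of Nozari, Pasqualetti, and Cort\'es~\cite{NPC17,NPC19}, who compare TVCS directly with TICS. They introduced $2k$-communicability, a centrality indexed by a scale $k$, and observed that an optimal schedule always actuates a most central node at the appropriate scale. Their main theorem~\cite[Thm.~4.3]{NPC19} concerns irreducible, aperiodic, diagonalizable adjacency matrices. It states that $\chi>0$ for long horizons if no node is most central at both $k=1$ and $k=\infty$. We call this the \emph{two-scale test}. They also gave spectral conditions for $\chi=0$ in undirected networks. Their evidence on the size of $\chi$ is numerical, and it suggests that $\chi$ is typically small when the two-scale test is inconclusive. We are not aware of later work that gives a converse to the test or sharp bounds on $\chi$.

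In this paper, we first remove aperiodicity and diagonalizability from the two-scale test. For undirected networks, we then replace the test by a quantitative and two-sided one, and show that it uses the right order of scales (Theorems~\ref{thm:test} and~\ref{thm:scales}). Next, we determine the largest advantage in undirected networks up to an additive constant (Theorem~\ref{thm:undirected}). Networks on which the two-scale test is inconclusive attain this value, so the numerical trend in~\cite{NPC19} has no worst-case counterpart. Finally, we bound the advantage in directed networks (Theorems~\ref{thm:directed} and~\ref{thm:transmission}).

Three ideas in the proofs come from other fields. The sum of the pointwise maximum of a family of probability distributions is the Shtarkov sum of universal coding~\cite{YS}, which is known to diverge for geometric distributions~\cite{dRG}. Theorem~\ref{thm:undirected} evaluates such a sum under the constraints imposed by a network with $n$ nodes. The rate $\eps^{-1/2}$ is the usual one for piecewise linear approximation of a convex function~\cite{GR}. Lemma~\ref{lem:decay} adapts a Cauchy--Schwarz argument from the theory of power-bounded operators, see, e.g.,~\cite{vC}.

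\section{Notation and Preliminaries}

We write $e_i$ for the $i$th coordinate vector, $\ones$ for the all-ones vector, and $J_m$ for the $m\times m$ all-ones matrix. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\ln^+z=\max\{0,\ln z\}$. The constants $c,c_1,c_2,C_0,C_1,\eps_0$ are positive and absolute, and $c$ may differ between theorems.

A network on $n\ge2$ nodes is a nonnegative matrix $A$, where $a_{ij}$ is the weight of the link from $j$ to $i$. Self-loops are allowed. We denote the spectral radius of $A$ by $\rho$. The $2k$-communicability~\cite{NPC19} of node $i$, and its maximum over the nodes, are
\[
R_i(k)=\|A^ke_i\|^2,\qquad M(k)=\max_iR_i(k),\qquad k\ge0 .
\]
A node is a \emph{leader at scale $k$} if $R_i(k)=M(k)$. If $A$ is irreducible with positive left Perron vector $\pi$, the leaders at scale $\infty$ are the nodes that maximize $\pi_i$.

The network is \emph{undirected} if $A=A^T$. In that case, let $\mu_1=\rho^2\ge\mu_2\ge\dots\ge\mu_n\ge0$ be the squared eigenvalues of $A$. Then
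\begin{equation}\label{eq:spectral}
R_i(k)=\sum_{j=1}^nw_{ij}\mu_j^k ,
\end{equation}
where $[w_{ij}]$ is the doubly stochastic matrix of squared entries of orthonormal eigenvectors. Consequently, $R_i$ and $M$ are convex sequences, and
\begin{equation}\label{eq:sandwich}
M(k)\le\rho^{2k}\le\sum_{i=1}^nR_i(k).
\end{equation}

\section{Problem Statement: Detecting and Bounding the Advantage of Time-Varying Scheduling}

Fix a horizon $K\ge3$ and set $H=K-1$ and $N=\min\{n,K\}$. The dynamics and their controllability Gramian are
\[
x(k+1)=Ax(k)+e_{\iota_k}u(k),\qquad
\Wc_K=\sum_{k=0}^{H}A^ke_{\iota_{H-k}}e_{\iota_{H-k}}^T(A^T)^k ,
\]
where $\iota_k$ is the node actuated at time $k$. As in~\cite{NPC19}, the objective is $\tr(\Wc_K)=\sum_kR_{\iota_{H-k}}(k)$. The best TICS achieves
\[
S=\max_iS_i,\qquad S_i=\sum_{k=0}^HR_i(k),
\]
and the best TVCS achieves $\sum_kM(k)$. The relative advantage of TVCS is therefore
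\begin{equation}\label{eq:chi}
\chi=\frac1S\sum_{k=0}^HM(k)-1=\frac1S\min_i\sum_{k=0}^H\big(M(k)-R_i(k)\big).
\end{equation}
Since $S\ge1$, the advantage is continuous in $A$. Since $M(k)\le S$ and $M(k)\le\sum_iR_i(k)$, we always have $1+\chi\le N$.

The network belongs to class $\Vc$ if $\chi>0$ and to class $\Ic$ otherwise. By~\eqref{eq:chi}, class $\Ic$ consists of the networks with a common leader at all $K$ scales. We ask how much of this information is needed.

\begin{problem}\label{prob}
Determine how many scales must be inspected in order to either certify that a network belongs to $\Vc$ or certify that $\chi$ is small. Determine also how large $\chi$ can be.
\end{problem}

\section{Main Results}

We begin with the two-scale test, then give its two-sided replacement, and finally bound $\chi$. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Identifying Class $\Vc$ Networks from Two Scales}

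The next result is~\cite[Thm.~4.3]{NPC19} without two of its three assumptions on $A$.

\begin{theorem}\longthmtitle{Two-scale test for strongly connected networks}\label{thm:two}
Let $A$ be irreducible. If no node is a leader at both scales $1$ and $\infty$, then the network belongs to class $\Vc$ for all sufficiently large $K$.
\end{theorem}

This covers, for instance, connected bipartite networks, which are periodic. The test remains one-sided, and our next step is to remove this defect.

\subsection{A Two-Sided Test for Undirected Networks}\label{sec:test}

Given $n$, $K$, $\rho>0$, and $\eps\in(0,1]$, we select scales as follows. Put
\[
T=\sum_{k=0}^H\rho^{2k},\qquad \eta=\frac{\eps}{8n}.
\]
Let $k_-$ be the largest and $k_+$ the smallest element of $\{0,\dots,H\}$ such that, respectively,
\[
\sum_{0\le k<k_-}\rho^{2k}\le\eta T,\qquad\sum_{k_+<k\le H}\rho^{2k}\le\eta T .
\]
Since $2\eta<1$, we have $k_-\le k_+$. Start at $k_-$ and, from each scale $a<k_+$, move to the largest integer $b\le k_+$ with
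\begin{equation}\label{eq:step}
b-a\le\max\big\{1,\ \sqrt\eps\,\min\{a,H-b\}\big\}.
\end{equation}
Let $\Kc$ be the set of scales visited. For a sequence $g$, let $\hat g$ be its piecewise linear interpolant on $\Kc$, and write
\[
Q(g)=\sum_{k=k_-}^{k_+}\hat g(k)=\sum_{k\in\Kc}\omega_kg(k).
\]
The weights $\omega_k$ are positive. Both $\Kc$ and the weights depend only on $(n,K,\rho,\eps)$.

\begin{definition}\longthmtitle{Heterogeneity index}
The heterogeneity index of the network at accuracy $\eps$ is $h=Q(M)/\max_iQ(R_i)-1$.
\end{definition}

Thus $h\ge0$, with equality exactly when the scales in $\Kc$ have a common leader.

\begin{theorem}\longthmtitle{Two-sided test}\label{thm:test}
Let the network be undirected with $\rho>0$, and let $0<\eps\le1$. Then
\[
|\Kc|\le2+\frac{20}{\sqrt\eps}\ln\min\Big\{K,\frac{8n}{\eps}\Big\}
\qquad\text{and}\qquad
\frac{1+h}{1+\eps}\le1+\chi\le(1+\eps)(1+h).
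\]
In particular, if the scales in $\Kc$ have no common leader, then the network belongs to class $\Vc$. If they have one, then $\chi\le\eps$.
\end{theorem}

The theorem applies at the given horizon, and it requires neither connectivity nor a spectral gap. The number of scales stays bounded as $K\to\infty$. After one eigendecomposition of $A$, each scale can be evaluated from~\eqref{eq:spectral} in $O(n^2)$ operations. The next result shows that a test of this form cannot use substantially fewer scales, even when $\rho$ is known.

\begin{theorem}\longthmtitle{Number of scales needed}\label{thm:scales}
There are $c,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$ and $N\ge\eps^{-2}$, and let $\Kc$ be any set of at most $c\,\eps^{-1/2}\ln N$ nonnegative integers. Then there is a connected undirected network with $n$ nodes and $\rho=1$ that has a common leader at all scales in $\Kc\cup\{\infty\}$ and yet has $\chi>\eps$.
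\end{theorem}

In this range of parameters, $\Theta(\eps^{-1/2}\log N)$ scales are therefore necessary and sufficient. The restriction of Theorem~\ref{thm:test} to undirected networks cannot simply be dropped.

\begin{example}\longthmtitle{Every scale matters in directed networks}\label{ex:directed}
{\rm Let $K\ge4$ and $1\le k_0\le H$, and take two disjoint directed paths with $K$ nodes each. By choosing the weights, the first node of a path can be given any positive values $R(1),\dots,R(H)$. Give the first node of one path the constant value $\theta$. Give the first node of the other the value $K\theta/2$ at $k_0$ and $\theta/2$ at the remaining nonzero scales. Only the first weight of each path depends on $\theta$, so all other nodes have bounded communicabilities as $\theta\to\infty$. For large $\theta$, one node thus leads at every scale except $k_0$, while $\chi\to(K-2)/(2K-2)\ge1/3$.}
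\end{example}

\subsection{The Largest Benefit in Undirected Networks}

We turn to the second part of Problem~\ref{prob}. Define
\[
y_0=\min\Big\{n,\frac{K}{\ln K}\Big\},\qquad
\Lambda(n,K)=\ln y_0+\ln\min\Big\{K,\ 1+\ln\frac n{y_0}\Big\}.
\]

\begin{theorem}\longthmtitle{Largest benefit in undirected networks}\label{thm:undirected}
There is $C_0>0$ such that the following statements hold for all $n\ge2$ and $K\ge3$.
\begin{enumerate}
\item Every undirected network has $\chi\le\Lambda(n,K)/e+5$, and some undirected network has $\chi\ge\Lambda(n,K)/e-C_0$.
\item Every undirected network with $\rho\le1$ has $\chi\le(\ln y_0)/e+3$, and some such network has $\chi\ge(\ln y_0)/e-C_0$.
\end{enumerate}
In both cases, the network attaining the lower bound can be chosen to be connected and to have a common leader at scales $1$ and $\infty$.
\end{theorem}

The two terms of $\Lambda$ have different origins. The first comes from decaying modes, which compete at small scales. The second comes from growing modes, which compete at scales close to the horizon and require many more nodes. Maximizing over one of the two parameters gives
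\[
\sup_{K}\ \sup_{A=A^T}\chi=\frac{\ln n}{e}+O(1),\qquad
\sup_{n}\ \sup_{A=A^T}\chi=\frac{2\ln K-\ln\ln K}{e}+O(1).
\]
If $\rho\le1$ is imposed, the first formula is unchanged and $2\ln K$ becomes $\ln K$ in the second.

\subsection{The Largest Benefit in Directed Networks}

In an undirected network with $\rho\le1$, the norm of the unforced state never increases. In a directed network it may increase before it decays. The size of this transient determines the largest possible benefit.

\begin{theorem}\longthmtitle{Largest benefit under bounded transient gain}\label{thm:directed}
There is $c>0$ such that, for $1\le\kappa\le N$,
\[
c\,\kappa\Big(2+\ln\frac N\kappa\Big)\le\sup\,(1+\chi)\le\kappa\Big(2+\ln\frac N\kappa\Big),
\]
where the supremum is over all networks with $n$ nodes that satisfy $\|A^k\|^2\le\kappa$ for $0\le k\le H$.
\end{theorem}

For bounded $\kappa$ the benefit is again at most logarithmic. Taking $\kappa=N$ shows that the elementary bound $1+\chi\le N$ has the correct order for unrestricted networks.

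\section{Case Study: Transmission and Induction Networks}

Two ways of obtaining $A$ from a nonnegative connectivity matrix $C$ are proposed in~\cite[App.~A]{NPC19}. In a \emph{transmission} network, $A$ is obtained by dividing each nonzero column of $C$ by its sum. In an \emph{induction} network, $A=e^{(C-\alpha I)T_s}$, where $C-\alpha I$ is Hurwitz and $T_s>0$. The simulations there show much larger benefits for transmission than for induction. We prove a worst-case version of this observation.

\begin{theorem}\longthmtitle{Transmission versus induction}\label{thm:transmission}
There is $c>0$ such that the following statements hold for all $n\ge2$ and $K\ge3$.
\begin{enumerate}
\item Every transmission network has $1+\chi\le\min\{2\sqrt n,K\}$, and some transmission network has $1+\chi\ge c\min\{\sqrt n,K\}$. If $K\le n$, the latter can be obtained from a symmetric irreducible $C$.
\item Every induction network with symmetric $C$ has $\chi\le(\ln n)/e+3$.
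\end{enumerate}
\end{theorem}

For $\sqrt n\le K\le n$, a single undirected connectivity matrix can therefore give a benefit of order $\sqrt n$ under transmission and of order at most $\log n$ under induction. This is consistent with Theorem~\ref{thm:undirected}, because normalizing the columns of $C$ destroys its symmetry.

\section{Conclusions and Discussion}

For undirected networks, the relation between scale-heterogeneity and the benefit of TVCS proposed in~\cite{NPC19} is now quantitative in both directions. Logarithmically many scales estimate the benefit to a prescribed accuracy, and the benefit itself is at most logarithmic. Polynomial benefits require a nonsymmetric $A$, and they already occur in transmission networks.

The results have several limits. They concern one input and the trace of the Gramian, and say nothing about its smallest eigenvalue. The two-sided test does not separate $\chi=0$ from $0<\chi\le\eps$. Theorem~\ref{thm:scales} covers scales chosen in advance, and adaptive choices might do better. Finally, the extremal networks have carefully chosen weights, so our lower bounds do not describe typical networks.

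\appendix
\section{Additional Lemmas and Proofs}\label{sec:proofs}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:two}]
Scaling $A$ does not change the leaders, so assume $\rho=1$. Let $p$ be the period of $A$ and $\zeta=e^{2\pi\mathrm i/p}$ the corresponding root of unity. By the Perron--Frobenius theorem~\cite[Ch.~8]{HJ}, the eigenvalues of modulus one are $\zeta^0,\dots,\zeta^{p-1}$, they are algebraically simple, and $AD=\zeta DA$ for a diagonal unitary matrix $D$. Let $v$ and $\pi$ be right and left Perron vectors with $\pi^Tv=1$. The spectral projection for $\zeta^j$ is $D^jv\pi^TD^{-j}$. Hence
\[
A^ke_i=\pi_i\sum_{j=0}^{p-1}\zeta^{jk}D_{ii}^{-j}D^jv+o(1)\qquad(k\to\infty).
\]
When the squared norms are summed over $p$ consecutive scales, the cross terms cancel, and
\[
\sum_{l=k}^{k+p-1}R_i(l)\longrightarrow p^2\pi_i^2\|v\|^2 .
\]
For a sufficiently large fixed $k$, any common leader at the scales $k,\dots,k+p-1$ therefore maximizes $\pi_i$. By assumption, it is not a leader at scale $1$. So $\chi>0$ for all $K\ge k+p$.
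\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:test}]
Write $\delta=\sqrt\eps$ and $\mu=\rho^2$.

\emph{Number of scales.} We first claim that
\begin{equation}\label{eq:window}
\frac{k_++1}{k_-+1}\le\eta^{-2},\qquad\frac{K-k_-}{K-k_+}\le\eta^{-2}.
\end{equation}
By the choice of $k_\pm$, both $\sum_{k=0}^{k_-}\mu^k$ and $\sum_{k=k_+}^H\mu^k$ exceed $\eta T$. If $\mu\ge1$, the first sum is at most $(k_-+1)T/K$, so $k_-+1>\eta K\ge\eta(k_++1)$. If $\mu<1$, the second sum is at most $\mu^{k_+}T$, so $\mu^{k_+}>\eta$ and $T>\eta(k_++1)$. The first sum then gives $k_-+1>\eta T>\eta^2(k_++1)$. This proves the first inequality in~\eqref{eq:window}. The second follows by replacing $k$ with $H-k$ and $\mu$ with $1/\mu$.

Let $\psi(k)=\ln\frac{k+1}{K-k}$. Both ratios in~\eqref{eq:window} are also at most $K$, so
\[
\psi(k_+)-\psi(k_-)\le4\ln\min\{K,1/\eta\}.
\]
Consider a step from $a$ to $b<k_+$, and put $d=b-a\ge1$. As $b+1$ violates~\eqref{eq:step},
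\[
\min\{a+1,K-b\}\le\min\{a,H-b-1\}+2<\frac{d+1}{\delta}+2\le\frac{4d}\delta .
\]
It follows that
\[
\psi(b)-\psi(a)=\ln\Big(1+\frac d{a+1}\Big)+\ln\Big(1+\frac d{K-b}\Big)\ge\ln\Big(1+\frac\delta4\Big)\ge\frac\delta5 .
\]
Every step except the last is of this kind, which gives the bound on $|\Kc|$.

\emph{Accuracy.} We claim that every nonnegative convex sequence $g$ on $\{0,\dots,H\}$ satisfies
\begin{equation}\label{eq:quad}
0\le Q(g)-\sum_{k=k_-}^{k_+}g(k)\le\frac\eps4\sum_{k=0}^Hg(k).
\end{equation}
The left inequality is convexity. For the right one, expand $g$ about a point where it is minimal. This writes $g$ as a nonnegative combination of the constant $1$ and the sequences $(j-k)_+$ and $(k-j)_+$, with $j\in\{0,\dots,H\}$. By linearity, it suffices to treat these sequences. Interpolation is exact for constants. For $g(k)=(j-k)_+$ it is exact unless $a<j<b$ for consecutive $a,b\in\Kc$. In that case $b-a\ge2$, so $b-a\le\delta a\le\delta j$ by~\eqref{eq:step}. The total error is then
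\[
\frac{(j-a)(b-j)}2\le\frac{\delta^2j^2}8\le\frac\eps4\cdot\frac{j(j+1)}2=\frac\eps4\sum_{k=0}^Hg(k).
\]
The sequence $(k-j)_+$ is handled in the same way, using $b-a\le\delta(H-j)$. This proves~\eqref{eq:quad}.

By~\eqref{eq:sandwich}, $T\le nS$, and the scales outside $[k_-,k_+]$ contribute at most $2\eta T\le\eps S/4$ to $\sum_kM(k)$ and to each $S_i$. Apply~\eqref{eq:quad} to $M$ and to each $R_i$, and recall that $\sum_kM(k)\ge S$. We find that both $Q(M)/\sum_kM(k)$ and $\max_iQ(R_i)/S$ lie in $[1-\eps/4,1+\eps/4]$. The estimate of $1+\chi$ follows from $(1+\eps/4)/(1-\eps/4)\le1+\eps$. Finally, a common leader gives $h=0$ and hence $\chi\le\eps$, while the absence of one gives $\chi>0$ by~\eqref{eq:chi}.
\end{proof}

The lower bounds for undirected networks use two constructions.

\paragraph{Rank-one blocks.} For $0<\gamma\le1$ and $\mu>0$, let $B(\gamma,\mu)=\sqrt\mu\,vv^T$. Here $v$ is a nonnegative unit vector with $\lceil1/\gamma\rceil\le2/\gamma$ entries, all equal to $\sqrt\gamma$ except possibly the last, which may be smaller. In this block $R_i(k)=v_i^2\mu^k$ for $k\ge1$, so the largest communicability is $\gamma\mu^k$.

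\paragraph{Connecting a network.} Suppose that $A$ is undirected and that $\rho$ is a simple eigenvalue. Suppose also that the automorphisms of $A$ act transitively on a set of nodes, and that these nodes strictly exceed all others in the Perron vector and at finitely many given scales. For small $\theta>0$, the matrix $A+\theta J_n$ is positive and has the same automorphisms. By symmetry and continuity, the same nodes lead at the given scales and at $\infty$. The changes in $\chi$ and $\rho$ tend to zero with $\theta$.

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:scales}]
We choose $c\le1/4$ at the end of the proof. We then take $\eps_0\le c^2$ small enough that the inequalities stated for large $N$ hold whenever $N\ge\eps_0^{-2}$.

Let $s=\lceil K/N\rceil$, and let $n_0$ be the power of two in $(n/4,n/2]$. As $m$ ranges over the powers of two in $[N^{1/3},N^{2/3}]$, the intervals $(ms,2ms)$ are disjoint, and for large $N$ there are at least $(\ln N)/3$ of them. Fix one, say $(a,2a)$ with $a=ms$, that contains at most $3c\eps^{-1/2}$ points of $\Kc$. These points cut $[a,2a]$ into $q$ intervals, called \emph{gaps}, where
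\[
q\le4c\,\eps^{-1/2}\le N^{1/4}.
\]
For large $N$ we have $2\le m\le n_0/2$, $4a\le H$, $2q\le a$, and $8mq\le n/2$.

\emph{The reference block.} Let $z\in\{\pm1\}^m$ satisfy $\ones^Tz=0$, put $\lambda_j=e^{-j/(2a)}$ for $j=1,2$, and define
\[
A_0=\frac{1-\lambda_1}{n_0}J_{n_0}+I_{n_0/m}\otimes\frac{\lambda_1J_m+\lambda_2zz^T}{m}.
\]
This matrix is symmetric and positive, and its automorphisms act transitively on its nodes. Its nonzero eigenvalues are $1$, $\lambda_1$, and $\lambda_2$. The corresponding spectral projections have constant diagonals $1/n_0$, $1/m-1/n_0$, and $1/m$. Each of its nodes therefore has $R_i(k)=g(k)$ for $k\ge1$, where
\[
g(t)=\frac1{n_0}+\Big(\frac1m-\frac1{n_0}\Big)e^{-t/a}+\frac1me^{-2t/a}.
\]
The second derivative $(\ln g)''(t)$ is the variance of the rates $0,1/a,2/a$ under probabilities proportional to the three terms of $g(t)$. Hence $\ln g$ is convex. On $[0,4a]$ we have $e^{-4}/m\le g\le2/m$, and the last two probabilities are at least $e^{-4}/4$ and $e^{-8}/2$. Thus $(\ln g)''\ge c_1/a^2$ on this interval.

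\emph{The competing blocks.} For each gap $[\alpha,\beta]$, let $\ell(t)=\gamma\mu^t$ be the exponential that agrees with $g$ at $\alpha$ and $\beta$. Then $\mu<1$, and $\ell\le g$ outside $(\alpha,\beta)$ by log-convexity. Also,
\[
e^{-2}/m\le g(\alpha)\le\gamma\le g(0)=2/m\le1,
\]
so $B(\gamma,\mu)$ has at most $8m$ nodes. Form the disjoint union of $A_0$, these $q$ blocks, and enough isolated nodes to reach size $n$. No point of $\Kc$ is interior to a gap, so the reference nodes lead at every scale in $\Kc$.

For $t\in[0,4a]$, the interpolation error formula gives
\[
\ln g(t)-\ln\ell(t)=\tfrac12(\ln g)''(\xi)\,(t-\alpha)(t-\beta)\quad\text{for some }\xi\in[0,4a].
\]
Consequently, for an absolute $c_2>0$,
\[
\ell(k)-g(k)\ge\frac{c_2(k-\alpha)(\beta-k)}{ma^2}\ \text{ on }[\alpha,\beta],\qquad
g(k)-\ell(k)\ge\frac{c_2}m\ \text{ on }[3a,4a].
\]
Let $d_1,\dots,d_q$ be the lengths of the gaps, which sum to $a$. For a reference node,
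\[
\sum_k\big(M(k)-R_i(k)\big)\ge\frac{c_2}{6ma^2}\sum_{j=1}^q(d_j^3-d_j)
\ge\frac{c_2}{6ma^2}\Big(\frac{a^3}{q^2}-a\Big)\ge\frac{c_2s}{8q^2}.
\]
For any other node, the scales in $[3a,4a]$ alone contribute at least $c_2s$ to this sum. Moreover, $M\le2/m$ on $(a,2a)$ and $M=g$ at the other nonzero scales, so
\[
S\le\sum_kM(k)\le1+\frac K{n_0}+\frac{3a}{2m}+\frac{2a}m\le9s .
\]
By~\eqref{eq:chi}, $\chi\ge c_2/(72q^2)\ge c_2\eps/(1152c^2)$. This exceeds $\eps$ if $c$ is small enough.

Finally, multiply the competing blocks by a factor slightly below one, so that the reference nodes lead strictly at the nonzero scales in $\Kc$. The eigenvalue $\rho=1$ is simple, and its eigenvector is supported on the reference block. Connect the network as described above and divide it by its new spectral radius, which does not change the leaders. For small enough perturbations, $\chi>\eps$ still holds.
\end{proof}

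The next two lemmas prepare the proof of Theorem~\ref{thm:undirected}. The first holds for every matrix $A$.

\begin{lemma}\label{lem:decay}
For $0\le k\le H$, we have $M(k)\le nS^2/(k+1)^2$.
\end{lemma}
\begin{proof}
The Frobenius norms satisfy $\sum_{l=0}^H\|A^l\|_F^2=\sum_jS_j\le nS$. Since $(k+1)A^ke_i=\sum_{l=0}^kA^{k-l}A^le_i$, the Cauchy--Schwarz inequality gives
\[
(k+1)\|A^ke_i\|\le\sum_{l=0}^k\|A^{k-l}\|_F\|A^le_i\|\le\sqrt{nS}\,\sqrt S.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:envelope}
For real $1\le a\le b$, let $\Gc(a,b)=\{be^{-\sqrt j}:j=0,1,\dots\}\cap[a,b]$. This set has at most $1+\ln^2(b/a)$ elements, their sum is at most $3b$, and
\[
\sum_{k\in[a,b]\cap\mathbb Z}\ \max_{\tau\in\Gc(a,b)}\frac{e^{-k/\tau}}{\tau}\ge\frac1e\ln\frac ba-2 .
\]
\end{lemma}
\begin{proof}
The count is immediate, and $\sum_{j\ge0}e^{-\sqrt j}\le1+\int_0^\infty e^{-\sqrt t}\,dt=3$. For an integer $k\in[a,b]$, put $r=\ln(b/k)$, $j=\lfloor r^2\rfloor$, and $\tau=be^{-\sqrt j}$. Then $\tau\in[k,b]$, and $w=\ln(\tau/k)=r-\sqrt j$ lies in $[0,(j+1)^{-1/2}]$. Using $e^{-w}\le1-w+w^2/2$, we get
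\[
\frac{e^{-k/\tau}}\tau=\frac{\exp(-w-e^{-w})}k\ge\frac1{ek}\Big(1-\frac{w^2}2\Big)\ge\frac1{ek}\Big(1-\frac1{2(\lfloor r\rfloor^2+1)}\Big).
\]
The sum of $1/k$ over $[a,b]$ is at least $\ln(b/a)-\ln2$. The sum of $1/k$ over those $k$ with a given value of $\lfloor r\rfloor$ is at most $2$. The claim follows from $\sum_{l\ge0}(l^2+1)^{-1}<3$ and $(3+\ln2)/e<2$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:undirected}]
\emph{Upper bounds.} Assume $A\ne0$, so that $s=S-1>0$. Let $\varphi_m=\max_{0\le\mu\le1}\mu^m(1-\mu)$. Then $\varphi_0=1$, and $\varphi_m\le1/(em)$ for $m\ge1$. For $0<b\le1$ and an integer $L\ge1$, comparison with an integral gives
\begin{equation}\label{eq:Phi}
\sum_{m=0}^{L-1}\min\{b,\varphi_m\}\le1+\frac{1+\ln^+(ebL)}e\le2+\frac1e\ln^+\frac{bL}2 .
\end{equation}

\emph{Step 1: a pointwise bound.} Put $Z(\mu)=\sum_{k=1}^H\mu^k$. For $0<\mu\le1$,
\[
\frac1{1+\dots+\mu^{H-1}}=1-\mu+\frac{\mu^H}{1+\dots+\mu^{H-1}}\le1-\mu+\frac1H .
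\]
Hence, for $1\le k\le H$ and $0\le\mu\le1$, we have $\mu^k\le Z(\mu)(\varphi_{k-1}+1/H)$. For $1<\mu\le\mu_1$, the same inequality applied to $1/\mu$ gives
\[
\mu^k\le Z(\mu)\big(\min\{b_+,\varphi_{H-k}\}+1/H\big),\qquad b_+=1-1/\mu_1\le\min\{1,\ln\mu_1\}.
\]
In~\eqref{eq:spectral}, the terms with $\mu_j\le1$ sum to at most $1$, and the others sum to at most $\mu_1^k$. Also, $\sum_jw_{ij}Z(\mu_j)=S_i-1\le s$. Therefore
\begin{equation}\label{eq:pointwise}
M(k)\le\frac sH+s\min\{b_-,\varphi_{k-1}\}+P(k),\qquad1\le k\le H,
\end{equation}
where $b_-=\min\{1,1/s\}\le2/S$, and
\[
P(k)=\min\{\mu_1^k,\ sb_+,\ s\varphi_{H-k}\}\ \text{ if }\rho>1,\qquad P(k)=0\ \text{ if }\rho\le1 .
\]

\emph{Step 2: summation.} Let $y=\min\{n,\max\{1,K/S\}\}$, and define
\[
F(y)=\ln y+\ln\min\{K,1+\ln(n/y)\},\qquad\text{so that }F(y_0)=\Lambda(n,K).
\]
Suppose first that $\rho\le1$, and put $L=\min\{H,\lfloor nS\rfloor\}$. If $L<H$, Lemma~\ref{lem:decay} shows that the scales $k>L$ contribute at most $nS^2/(L+1)\le S$. For $1\le k\le L$, use~\eqref{eq:pointwise} and~\eqref{eq:Phi}, noting that $b_-L/2\le y$. Since $M(0)+s=S$, we obtain
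\begin{equation}\label{eq:stable}
\chi\le3+\frac1e\Big(1-\frac1S\Big)\ln y .
\end{equation}

Suppose now that $\rho>1$. By~\eqref{eq:sandwich} and the arithmetic--geometric mean inequality,
\[
nS\ge\sum_{k=0}^H\mu_1^k\ge K\mu_1^{H/2}>K .
\]
In particular $b_-H/2\le y$. We claim that
\begin{equation}\label{eq:growing}
\sum_{k=1}^HP(k)\le S+s\Big(2+\frac1e\ln\min\Big\{K,1+\ln\frac ny\Big\}\Big).
\end{equation}
If $S\le K$, then $y=K/S$ and $b_+H/2\le\min\{K,\ln(n/y)\}$, so~\eqref{eq:Phi} proves the claim. If $S>K$, then $y=1$, and we put $L'=\min\{H,\lceil\ln n/\ln\mu_1\rceil\}$. If $L'<H$, the scales $1\le k\le H-L'$ contribute at most $\mu_1^{-L'}\sum_{k=0}^H\mu_1^k\le S$. For the last $L'$ scales, use~\eqref{eq:Phi} with $b_+L'\le\min\{K,1+\ln n\}$. This proves~\eqref{eq:growing}. Summing~\eqref{eq:pointwise} over all $1\le k\le H$ now gives
\begin{equation}\label{eq:unstable}
\chi\le5+\frac1e\Big(1-\frac1S\Big)F(y).
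\end{equation}

\emph{Step 3: eliminating $S$.} As a function of $\ln y$ on $[0,\ln n]$, $F$ is nondecreasing with slope at most one, and $F(y)\ge\ln y$. If $y\le y_0$, then $F(y)\le F(y_0)$. Otherwise, $y_0=K/\ln K$ and $z=y/y_0>1$. In this case $y\le K/S$, that is, $1/S\ge z/\ln K$. Since $\ln y_0\ge(1-1/e)\ln K$,
\[
\frac{F(y)}S\ge\Big(1-\frac1e\Big)z\ge\ln z\ge F(y)-F(y_0).
\]
In both cases $(1-1/S)F(y)\le F(y_0)$. The same argument applies with $\ln y$ in place of $F(y)$. The upper bounds follow from~\eqref{eq:stable} and~\eqref{eq:unstable}.

\emph{Lower bounds.} Now set $s=K/y_0\ge\ln K$ and $t=\min\{K,\ln(n/(4y_0))\}$. We use two families of blocks.

If $y_0\ge48$, include the \emph{decaying} block $B(s/\tau,e^{-1/\tau})$ for each $\tau\in\Gc(4s,K/12)$. Its largest communicability at scale $k\ge1$ is $(s/\tau)e^{-k/\tau}$. By Lemma~\ref{lem:envelope}, these blocks have at most $(2/s)(K/4)=y_0/2\le n/2$ nodes in total.

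If $t\ge4$, include the \emph{growing} block $B((s/\tau)e^{-K/\tau},e^{1/\tau})$ for each $\tau\in\Gc(K/t,K/4)$. Its largest communicability at scale $K-d$, for $1\le d\le H$, is $(s/\tau)e^{-d/\tau}$. With $t'=K/\tau\in[4,t]$, its first parameter is $\gamma=t'e^{-t'}/y_0<1/12$, so it has at most $2y_0e^t/t$ nodes. There are at most $1+\ln^2(t/4)\le t$ such blocks. They thus have at most $2y_0e^t\le n/2$ nodes in total.

Take the disjoint union of all these blocks and add isolated nodes to reach size $n$. Since $\sum_{k\ge1}e^{-k/\tau}\le\tau$, every node has $S_i\le1+s$. Every node also has $R_i(1)<1/4$. Apply Lemma~\ref{lem:envelope} to the decaying blocks at the scales $k\le K/12$ and to the growing blocks at the scales $k\ge3K/4$. Because $\min\{K,1+\ln(n/y_0)\}\le2\max\{t,4\}$, this gives
\[
\sum_kM(k)\ge s\big(\Lambda(n,K)/e-C_1\big).
\]
The inequality remains valid when a family is absent, since the corresponding term of $\Lambda$ is then bounded. If both are absent, $\Lambda$ is bounded and $A=J_n/n$ proves the result.

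It remains to create a common leader at scales $1$ and $\infty$. Take the unique block $\sqrt\mu\,vv^T$ with the largest $\mu$, noting that $\mu\ge1/e$. Replace it by $\frac12I+(\sqrt\mu-\frac12)vv^T$. Its communicabilities become
\[
R_i(k)=v_i^2\mu^k+(1-v_i^2)4^{-k}.
\]
Thus $M$ does not decrease and $S\le s+2$. The nodes of this block with the largest $v_i$ now strictly exceed all other nodes, both at scale $1$ and in the Perron vector. As $\Lambda\le2\ln K\le2s$,
\[
1+\chi\ge\frac s{s+2}\Big(\frac\Lambda e-C_1\Big)\ge\frac\Lambda e-C_1-\frac4e .
\]
Connecting the network proves (i). For (ii), use only the decaying blocks, or $J_n/n$ if $y_0<48$. The decaying blocks have $\rho<1$, which is preserved when the network is connected.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:directed}]
For $l\le k\le H$ we have $R_i(k)\le\kappa R_i(l)$. Taking $l=0$ gives $M(k)\le\kappa$, and averaging over $l$ gives $M(k)\le\kappa S/(k+1)$. If $N=K$, then
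\[
\sum_kM(k)\le\int_0^K\min\Big\{S,\frac{\kappa S}t\Big\}dt=\kappa S\Big(1+\ln\frac K\kappa\Big).
\]
If $N=n$, Lemma~\ref{lem:decay} gives
\[
\sum_kM(k)\le\int_0^\infty\min\Big\{\kappa,\frac{\kappa S}t,\frac{nS^2}{t^2}\Big\}dt=\kappa S\Big(2+\ln\frac n\kappa\Big).
\]

For the lower bound we may assume $N\ge3$. Let $p=\max\{1,\lfloor\kappa/3\rfloor\}$, so that $\kappa/6\le p\le\kappa$ and $3p\le N$. Put $j_0=\lfloor\log_4(N/(3p))\rfloor$. For each $m=1,2,4,\dots,2^{j_0}$, form a chain of $(p+1)m$ layers with $m$ nodes each. Link every node to every node of the next layer with weight $1/m$, except that the links from layer $pm$ to layer $pm+1$ have weight $\sqrt p/m$. The chains use at most $3p4^{j_0}\le n$ nodes, and we leave the remaining nodes isolated.

On each chain, $A^k$ shifts the layers by $k$ through blocks equal to $J_m/m$ or $\sqrt pJ_m/m$. Hence $\|A^k\|^2\le p\le\kappa$. For $k\ge1$, a node of this chain has $R_i(k)=1/m$ at no more than $pm$ scales, $R_i(k)=p/m$ at no more than $m$ scales, and $R_i(k)=0$ otherwise. So $S\le1+2p\le3p$. For $1\le k\le pm$, the nodes in layer $pm+1-k$ have $R_i(k)=p/m$, and $p2^{j_0}\le H$. Therefore
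\[
\sum_kM(k)\ge p^2+\sum_{j=1}^{j_0}p2^{j-1}\cdot\frac p{2^j}=\frac{p^2(j_0+2)}2 .
\]
It follows that $1+\chi\ge\kappa(j_0+2)/36$. The bound $j_0+2\ge\max\{2,\log_4(N/\kappa)\}$ completes the proof.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:transmission}]
In (ii), $A$ is symmetric and nonnegative with $\rho<1$, so Theorem~\ref{thm:undirected}(ii) applies. In (i), the columns of $A^k$ are nonnegative with sums at most one, so $M(k)\le1$. By Lemma~\ref{lem:decay},
\[
\sum_kM(k)\le\int_0^\infty\min\{1,nS^2/t^2\}\,dt=2\sqrt n\,S .
\]
Together with $1+\chi\le K$, this is the upper bound. For the lower bounds we may assume $n\ge4$.

Let $m=\min\{\lfloor\sqrt n\rfloor,K\}\ge2$. Split the nodes into $m$ cyclically ordered layers, one of which is a single node while the others have at least $m$ nodes each. Let every node transmit its state in equal parts to the next layer. For $k\ge1$, $R_i(k)$ is the reciprocal of the size of the layer reached in $k$ steps. Hence $M(k)=1$ for all $k$, and $S\le1+K/m+\lceil K/m\rceil\le4K/m$. This gives $1+\chi\ge m/4$.

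Now let $K\le n$ and $m=\min\{\lfloor\sqrt n/2\rfloor,H\}$. Take layers $1,\dots,m$ with $m$ nodes each, a layer $m+1$ with one node, and a layer $m+2$ with the remaining $n-m^2-1\ge n/2$ nodes. Define a symmetric irreducible $C$ as follows. All pairs between layers $j$ and $j+1$ have weight $\theta^j$, and all pairs within the last layer, including self-loops, have weight $\theta^{m+2}$. As $\theta\to\infty$, the transmission matrix converges to the one in which each layer transmits uniformly to the next and the last layer transmits uniformly to itself. In this limit, $M(k)=1$ for $0\le k\le m$, and
\[
S\le1+\frac{m-1}m+1+\frac{2K}n\le5 .
\]
By continuity, $1+\chi\ge(m+1)/6\ge\min\{\sqrt n,K\}/12$ for large $\theta$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ZPC} Y.~Zhao, F.~Pasqualetti, and J.~Cort\'es, ``Scheduling of control nodes for improved network controllability,'' in \emph{IEEE Conf. on Decision and Control}, 2016.
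\bibitem{SOJ} M.~Siami, A.~Olshevsky, and A.~Jadbabaie, ``Deterministic and randomized actuator scheduling with guaranteed performance bounds,'' arXiv:1805.00606.
\bibitem{BJT} L.~Ballotta, G.~Joseph, and I.~R. Thete, ``Pointwise-sparse actuator scheduling for linear systems with controllability guarantee,'' arXiv:2407.12125.
\bibitem{IK} T.~Ikeda and K.~Kashima, ``Sparsity-constrained controllability maximization with application to time-varying control node selection,'' \emph{IEEE Control Systems Letters}, 2018.
\bibitem{AO} A.~Olshevsky, ``On a relaxation of time-varying actuator placement,'' arXiv:1912.09454.
\bibitem{survey} L.~Ballotta, G.~Joseph, W.~Abbas, S.~M. Fosson, C.~R. Murthy, M.~Nagahara, A.~Olshevsky, K.~Poe, and R.~Vidal, ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787.
\bibitem{NPC17} E.~Nozari, F.~Pasqualetti, and J.~Cort\'es, ``Time-invariant versus time-varying actuator scheduling in complex networks,'' in \emph{American Control Conference}, 2017.
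\bibitem{NPC19} E.~Nozari, F.~Pasqualetti, and J.~Cort\'es, ``Heterogeneity of central nodes explains the benefits of time-varying control scheduling in complex dynamical networks,'' \emph{Journal of Complex Networks}, vol.~7, no.~5, pp.~659--701, 2019. Numbering follows arXiv:1611.06485.
\bibitem{YS} Yu.~M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Problems of Information Transmission}, vol.~23, no.~3, 1987.
\bibitem{dRG} S.~de~Rooij and P.~Gr\"unwald, ``An empirical study of MDL model selection with infinite parametric complexity,'' arXiv:cs/0501028.
\bibitem{GR} G.~Rote, ``The convergence rate of the sandwich algorithm for approximating convex functions,'' \emph{Computing}, vol.~48, pp.~337--361, 1992.
\bibitem{vC} J.~A. van Casteren, ``Operators similar to unitary or selfadjoint ones,'' \emph{Pacific Journal of Mathematics}, vol.~104, 1983.
\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}. Cambridge University Press, 1985.
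\end{thebibliography}

\end{document}
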